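# The Regret–Queue Length Trade-off for Scheduling Servers with Arbitrary Rewards and Time-Varying Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long a queue must be for a scheduler to collect nearly optimal rewards from job-server assignments. Jobs have unit size and may be dismissed for zero reward. Arrival and service rates are unknown and may change arbitrarily, and regret is measured against an oracle that solves the assignment linear program for the current rates. For divisible jobs and every known reward function with values in $[0,1]$, we give an exact formula for the long-run minimax regret per step under a queue bound $B$. It is the largest value of volatility minus $B$ times inflation over all processes of job prices. We evaluate this quantity in two cases, using policies that never split jobs. For every compatibility graph, it lies between $1/(4k+2)$ and $1/(2k+2)$ when $B=kD$, where $D$ is the order of the largest triangular submatrix with unit diagonal. For bilinear rewards in a fixed dimension $d$, its worst-case order is $1/B$ for $d=1$, $(\log B)/B$ for $d=2$, and $B^{-2/d}$ for $d\ge3$. These bilinear rates remain achievable when rewards are learned from bandit feedback. Our upper bounds do not depend on the number of job or server classes. Our lower bounds use time-varying rates.

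**Key words:** Scheduling, queueing systems, reward maximization, bilinear rewards, time-varying servers, minimax regret, duality

## 1. Introduction

A service platform can improve its assignments by letting jobs wait. When an expert logs in or a machine becomes free, a longer queue is more likely to contain a suitable job. The designer therefore needs to know how much reward a given queue length can buy. This is especially important when jobs and servers are described by features, since there may then be almost as many classes as individuals, and their mix may keep changing.

Kim and Vojnović (2021) studied this problem for rewards that are bilinear in $d$-dimensional features. With $I$ job classes, the latest version of their work obtains regret $\tilde O(V+IT/V+d^2\sqrt T)$ over $T$ steps and mean queue length $O(V)$, treating other system parameters as constants. The features remove the number of classes from the cost of learning, but not from the queueing term $IT/V$. That term gives no guarantee once there are more classes than waiting jobs. Their extension to time-varying server classes has the same limitation.

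We determine which property of the reward function governs the queueing term when the mix of jobs and servers can vary arbitrarily.

### 1.1. Our contributions

Throughout, jobs have unit size, mean rewards lie in $[0,1]$, jobs may be dismissed for zero reward, and the worst case is taken over time-varying rates. The reward function is known in the first three results.

1. **An exact formula (Theorem 1).** For divisible jobs and every reward function, the minimax regret with queue bound $B$ lies between $T\ell(B)$ and $T\ell(B)+B$. Here $\ell(B)$ is the value of an extremal problem about random prices that involves no queues or policies. A Lyapunov policy that never estimates rates attains the upper bound.

2. **When bounded queues suffice (Theorem 2).** The loss $\ell(B)$ tends to zero if and only if certain sequences of jobs, called ladders, have bounded length at every scale. This also holds for indivisible jobs, for which we give a simple fixed-price algorithm.

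3. **Every compatibility graph (Theorem 3).** For 0–1 rewards, $\ell(B)=\Theta(\min\{1,D/B\})$ with absolute constants, where $D$ is the order of the largest triangular submatrix with unit diagonal. When $D$ divides $B$, the long-run loss of the fixed-price algorithm is within a factor of two of the minimax value. The parameter $D$ can be logarithmic in the number of classes.

4. **Bilinear rewards (Theorems 4 and 5).** We determine the worst-case loss in every fixed dimension up to constants, including a necessary logarithm for $d=2$. The upper bound uses indivisible jobs and bandit feedback. Regret $\tilde O(\sqrt T)$, uniformly in the number of classes, is possible exactly when $d\le2$.

### 1.2. Related work

For finitely many classes, regret of order $1/B$ per step is classical (Stolyar 2005, Neely 2010). Neely (2010) and Kanoria and Qian (2024) also allow time-varying inputs, and Hsu et al. (2021) and Kim and Vojnović (2021) add learning. These analyses do not identify how the structure of the rewards affects the queue length needed. Other trade-offs are known for particular stationary systems (Berry and Gallager 2002, Kerimov et al. 2024, Yang et al. 2025).

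For continuous features, Kanoria (2021) treats distance costs with uniformly distributed supply and demand. Chen et al. (2026) treat inner-product rewards with a finite supply pool and i.i.d. demand, where the exponent $2/d$ also appears. AmaniHamedani et al. (2025) give approximation schemes for stationary matching queues with abandonment. We know of no earlier characterization for general reward functions under time-varying rates.

Several of our ideas have antecedents.

- Building a potential from an extremal problem for martingales follows Pisier (1975) and its uses in online learning (Srebro et al. 2011, Foster et al. 2018).
- The fixed-price algorithm uses the bidding rule of Bertsekas (1988). For finitely many server classes it resembles waiting-list pricing (Ashlagi et al. 2022). Its layered structure was suggested by Klostermeyer and MacGillivray (2007) and parallels Nagamochi and Ibaraki (1992).
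- The parameter $D$ is the uniquely restricted matching number (Golumbic et al. 2001). It appears as chain length in Brakensiek and Guruswami (2025).
- Our bilinear potential uses the smoothing of Moreau (1965). The planar lower bound adapts the stopping construction of Ajtai et al. (1984).

### 1.3. Organization of the paper

Section 2 defines the model. Section 3 gives the algorithms, guarantees and extensions, and Section 4 concludes. The theorems are proved in the Appendix.

## 2. Problem formulation

Let $\mathcal U$ and $\mathcal V$ be arbitrary nonempty sets of job and server classes, and let $r:\mathcal U\times\mathcal V\to[0,1]$ give the mean rewards. In each step $t$, at most one event occurs: a job arrives, or a server becomes available for that step.

Let $\mathcal F_{t-1}$ be the history, including past actions and any hidden state of the environment. Given $\mathcal F_{t-1}$, a job of class $u$ arrives with probability $\lambda_t(u)$, and a server of class $v$ appears with probability $\mu_t(v)$. These rates may depend arbitrarily on the history and are not revealed to the scheduler. To avoid measurability questions, we take each of them to have finite support, of any size. Uniformizing a multi-server queue with Poisson arrivals and exponential service clocks gives such a sequence of events with constant rates.

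The queue $Q(t)$ records the unfinished work in each class, with $Q(0)=0$. An arrival adds one unit. A server of class $v$ may process amounts $0\le y(u)\le Q(u)$ with $\sum_u y(u)\le1$, earning mean reward $\sum_u y(u)r(u,v)$. The scheduler may then dismiss any work for zero reward.

A policy has *queue bound* $B$ if at most $B$ units remain after each step. It is *integral* if it serves and dismisses only whole jobs.

The oracle value in step $t$ is

$$
r_t^*=\max_{x\ge0}\Big\{\sum_{u,v}r(u,v)x(u,v):\ \sum_v x(u,v)\le\lambda_t(u),\ \ \sum_u x(u,v)\le\mu_t(v)\Big\}. \tag{1}
$$

If the total arrival rate is at most the total service rate, the job constraints may be replaced by equalities. Then (1) is the oracle of Kim and Vojnović (2021), evaluated at the current rates.

With $g_t$ denoting the mean reward of the assignment made in step $t$, the regret is

$$
R(T)=\mathbb E\sum_{t=1}^T(r_t^*-g_t).
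$$

For known $r$, let $R^*(T,B)$ be the infimum, over possibly randomized policies with queue bound $B$, of the supremum of $R(T)$ over environments.

In the *bilinear model*, $\mathcal U=\mathcal V=\mathbb B$ is the closed unit ball of $\mathbb R^d$, and

$$
r(u,v)=\tfrac12(1+u^\top\Theta v),\qquad \|\Theta\|_{\rm op}\le1. \tag{2}
$$

The matrix $\Theta$ is unknown. Each assignment reveals its mean reward plus conditionally 1-sub-Gaussian noise.

**Additional notation.** We write $|Q|=\sum_uQ(u)$ and $\langle p,Q\rangle=\sum_up(u)Q(u)$, and $\delta_u$ denotes one job of class $u$. Constants $c_d,C_d>0$ depend only on $d$ and may change between occurrences.

## 3. Algorithms and performance guarantees

### 3.1. Algorithms

Both algorithms are integral. The first applies to any known reward function. It gives each admitted job a price that never changes.

> **Algorithm 1. Fixed-price scheduling, with parameter $\varepsilon>0$**
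>
> For waiting jobs with classes $u_i$ and prices $\pi_i$, let $s(v)=\max\{0,\max_i[r(u_i,v)-\pi_i]\}$.
>
> - When a job $u$ arrives, compute $\pi=\sup_v[r(u,v)-s(v)]-\varepsilon$. Admit it at price $\pi$ if $\pi>0$. Otherwise dismiss it.
> - When a server $v$ appears and $s(v)>0$, serve a job attaining $s(v)$.

For bilinear rewards, it is better to reprice the whole queue. Let $\mathcal P$ be the set of convex, 1-Lipschitz functions $p:\mathbb B\to[-1,1]$. With $Z$ uniform on the ball of radius 3, define

$$
F_p(z)=\max_{u\in\mathbb B}\Big\{u^\top z-\tfrac12|u|^2-p(u)\Big\},\qquad \Gamma(p)=\mathbb E\,e^{F_p(Z)-4}.
$$

Let $p_Q$ be the solution of the convex problem

$$
\Psi(Q)=\min_{p\in\mathcal P}\{\langle p,Q\rangle+B\,\Gamma(p)\}. \tag{3}
$$

We will show that it is unique. It does not depend on $\Theta$, so learning never requires a change of potential.

Let $x_\tau=\mathrm{vec}(u_\tau v_\tau^\top)$ and $\xi_\tau$ be the features and observed rewards of past assignments. Set

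$$
\Lambda=I+\sum_\tau x_\tau x_\tau^\top,\qquad \hat\theta=\Lambda^{-1}\sum_\tau(2\xi_\tau-1)x_\tau,\qquad \beta=2\sqrt{(d^2+2)\log(1+T)}+\sqrt d .
$$

Let $\mathcal C$ consist of the matrices $\Theta'$ with $\|\Theta'\|_{\rm op}\le1$ and $\|\mathrm{vec}(\Theta')-\hat\theta\|_\Lambda\le\beta$, where $\|x\|_\Lambda^2=x^\top\Lambda x$. If this set is empty, use $\{0\}$.

> **Algorithm 2. Convex-price scheduling, with integer queue bound $B$**
>
> - When a job $u$ arrives, admit it if $p_Q(u)>0$, and otherwise dismiss it. If $B+1$ jobs are then present, recompute the prices and dismiss a cheapest job.
> - When a server $v$ appears, let $\hat r(u)=\max_{\Theta'\in\mathcal C}\frac12(1+u^\top\Theta'v)$. Serve a waiting job maximizing $\hat r(u)-p_Q(u)$, provided the maximum is positive.

### 3.2. Regret and queue length analysis

A *price function* is a map $p:\mathcal U\to[0,1]$. It leaves server class $v$ the surplus

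$$
s_p(v)=\sup_u\,(r(u,v)-p(u))_+ .
$$

A *price process* starts from a price function $p_0$. In step $t$, a pair $(p_t^+,p_t^-)$ is drawn, possibly with auxiliary information, from a finitely supported distribution that depends on the past. An independent fair coin then selects one member of the pair as $p_t$. Define *volatility* and *inflation* by

$$
\sigma_t=\tfrac12\big\|s_{p_t^+}-s_{p_t^-}\big\|_\infty,\qquad
\iota_t=\big\|(\mathbb E[p_t\mid\text{past}]-p_{t-1})_+\big\|_\infty,
$$

where "past" means everything drawn before step $t$.

**Theorem 1.** *Suppose jobs are divisible and $r$ is known. For every $B\ge0$, the limit*

$$
\ell(B)=\lim_{n\to\infty}\frac1n\ \sup_{\text{price processes}}\ \mathbb E\sum_{t=1}^n(\sigma_t-B\iota_t) \tag{4}
$$

*exists, and for every $T\ge1$,*

$$
T\ell(B)\le R^*(T,B)\le T\ell(B)+B .
$$

*One deterministic policy attains the upper bound for all $T$. It maximizes the immediate reward plus a fixed concave function of the resulting queue. The lower bound holds even for policies that are told the current rates.*

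*Proof.* See Appendix A. □

The formula has an economic reading. Prices can fall when jobs arrive and rise when servers arrive, which costs the scheduler $\sigma_t$. The scheduler can recover this only through appreciation of the work it holds, which is at most $B\iota_t$.

We next relate (4) to a combinatorial quantity. Consider jobs $u_1,\dots,u_m$ with prices $\pi_i\in(0,1]$, and put

$$
s_0=0,\qquad s_i=\max\{s_{i-1},\,r(u_i,\cdot)-\pi_i\}.
$$

They form an *$\varepsilon$-ladder* if $\|s_i-s_{i-1}\|_\infty\ge\varepsilon$ for every $i$. Let $L(\varepsilon)$ be the supremum of the lengths of such ladders.

**Theorem 2.** *For every known $r$, Algorithm 1 has queue bound $L(\varepsilon)$ and regret at most $\varepsilon T/2+L(\varepsilon)$. Conversely, whenever $1\le L(\varepsilon)\le\infty$,*

$$
\ell(B)\ge\frac\varepsilon2-\frac{B}{2L(\varepsilon)} .
$$

*Hence bounded queues permit arbitrarily small worst-case long-run regret per step, with divisible or indivisible jobs, if and only if $L(\varepsilon)<\infty$ for every $\varepsilon>0$.*

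*Proof.* See Appendix B. □

Thus the queue bound needed for loss $\varepsilon$ lies between $2\varepsilon L(4\varepsilon)$ and $L(2\varepsilon)$. Compatibility graphs attain the upper end up to constants, and bilinear rewards with $d\ge3$ attain the lower end.

For $r$ with values in $\{0,1\}$, let $D$ be the supremum of the $m$ for which there are $u_1,\dots,u_m$ and $v_1,\dots,v_m$ with

$$
r(u_i,v_i)=1\ \text{ for all } i,\qquad r(u_j,v_i)=0\ \text{ for all } j<i. \tag{5}
$$

**Theorem 3.** *Let $r$ be known and take values in $\{0,1\}$. If $1\le D<\infty$, then for every integer $k\ge0$,*

$$
\frac1{4k+2}\le\ell(kD)\le\frac1{2k+2}.
$$

*Algorithm 1 with $\varepsilon=1/(k+1)$ achieves the upper bound. If $D=\infty$, then $\ell(B)=1/2$ for all $B$.*

*Proof.* See Appendix C. □

Three examples show the range of $D$.

- If a job and a server are compatible when they share one of $s$ tags, there are $2^s$ classes on each side. Yet $D\le s$, because $D$ is at most the rank of any matrix with the same support as $r$.
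- In a random $I\times J$ graph of edge density $q$, the probability that $D\ge m$ is at most $(IJ)^m(1-q)^{m(m-1)/2}$. Thus $D=O(q^{-1}\log(IJ))$ with high probability.
- For $r(u,v)=\mathbf 1\{u\ge v\}$ on $[0,1]^2$, we have $D=\infty$, and no finite queue helps in the worst case.

For the bilinear model, define

$$
e_d(B)=\begin{cases}1/B,&d=1,\\ (\log B)/B,&d=2,\\ B^{-2/d},&d\ge3.\end{cases}
$$

**Theorem 4.** *In model (2), with unknown $\Theta$ and integers $B,T\ge2$, Algorithm 2 has queue bound $B$ and, in every environment,*

$$
R(T)\le C_d\,T e_d(B)+B+O(d^2\sqrt T\log T).
$$

*Proof.* See Appendix D. □

**Theorem 5.** *In model (2), with $\Theta$ known to be the identity matrix and integers $B,T\ge2$,*

$$
R^*(T,B)\ge c_d\Big(T e_d(B)+T^{\max\{1/2,\ d/(d+2)\}}\Big). \tag{6}
$$

*Proof.* See Appendix E. □

Run Algorithm 2 with the smaller of $B$ and $\lceil T^{\max\{1/2,d/(d+2)\}}\rceil$ as its queue bound. For fixed $d$, it matches (6) within a factor $O(\log T)$, and within a constant factor if $d\ge3$. In dimensions three and above, queueing therefore costs more than learning in the worst case, whatever queue length is allowed.

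### 3.3. Extensions

#### 3.3.1. Allowing for batches and arbitrary sequences

Divide time into frames of $w$ steps. At the start of a frame, the environment draws all $w$ events from a finitely supported distribution that may depend on the history. It then reveals them one at a time. The oracle solves (1) with the expected numbers of jobs and servers in the frame.

For deterministic sequences, this oracle is the best matching within each frame in hindsight. The model also covers time slots containing one arrival and a changing set of at most $w-1$ servers.

**Theorem 6.** *For divisible jobs and known $r$, the minimax regret over $N$ frames with queue bound $B$ lies between $Nw\,\ell(B/w)$ and $Nw\,\ell(B/w)+B$.*

*Proof.* See Appendix F. □

#### 3.3.2. Requiring every job to be served

For Algorithms 1 and 2, dismissal can be replaced by transfer to an overflow line, served whenever the algorithm leaves a server idle. This cannot decrease the reward.

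No server idles when more than $B$ jobs are present. By induction on time, the total queue is therefore at most $B$ plus that of a non-idling policy. For constant rates with load $\rho<1$, its mean is at most $B+\rho/(1-\rho)$.

## 4. Conclusion

Under arbitrarily varying rates, the value of a queue is determined by how volatile job prices can be for a given rate of inflation. For compatibility graphs this depends, up to constants, on one combinatorial parameter. For bilinear rewards, its worst-case order depends on the feature dimension.

Several questions remain open. The exact formula assumes divisible jobs, and we do not know whether integral policies match it up to constants for every reward function. We make no claim that its optimal potential can be computed efficiently. Our upper bounds apply to constant rates, but particular stationary systems can have smaller loss than our lower bounds.

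## Appendix A. Proof of Theorem 1

### A.1. Proof outline

Lemma 1 bounds regret in terms of the increments of a potential. Lemma 2 turns any price process into a hard environment. We then use the optimal value of the price problem to construct a potential for which the two bounds meet.

### A.2. Proof of the theorem

**Lemma 1.** *Fix a policy and an adapted sequence $\Phi_t$ with $\Phi_T-\Phi_0\le M$. Suppose there are nonnegative, $\mathcal F_{t-1}$-measurable functions $a_t,b_t$ such that*

$$
a_t(u)+b_t(v)\ge r(u,v)-\varepsilon\quad\text{for all }u,v,
$$

*where $\varepsilon\ge0$. Suppose also that, for some random errors $\Delta_t$, the quantity $g_t+\Phi_t-\Phi_{t-1}+\Delta_t$ is at least $a_t(u)$ if job $u$ arrives, at least $b_t(v)$ if server $v$ appears, and nonnegative otherwise. Then*

$$
R(T)\le\varepsilon T/2+M+\mathbb E\sum_{t\le T}\Delta_t .
$$

*Proof.* An optimal $x$ in (1) has total mass at most $1/2$, since $|\lambda_t|+|\mu_t|\le1$. Therefore

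$$
\langle a_t,\lambda_t\rangle+\langle b_t,\mu_t\rangle\ge\sum_{u,v}x(u,v)\,(a_t(u)+b_t(v))\ge r_t^*-\varepsilon/2 .
$$

Take expectations and sum over $t$. □

**Lemma 2.** *For every price process, horizon $T$ and $\eta>0$, there is an environment in which every policy with queue bound $B$ satisfies*

$$
R(T)\ge\mathbb E\sum_{t\le T}(\sigma_t-B\iota_t)-\eta T .
$$

*Proof.* The environment runs the price process. If $\sigma_t=0$, it produces no event. Otherwise, after interchanging $p_t^+$ and $p_t^-$ if necessary, there is a class $v_t$ with

$$
s_{p_t^+}(v_t)-s_{p_t^-}(v_t)>(2\sigma_t-\eta)_+ .
$$

In particular $s_{p_t^+}(v_t)>0$, so some $u_t$ satisfies

$$
r(u_t,v_t)\ge p_t^+(u_t)+s_{p_t^-}(v_t)+2\sigma_t-\eta. \tag{7}
$$

The environment sends job $u_t$ if the coin selects $p_t^+$, and server $v_t$ otherwise. The allocation

$$
x(u,v)=\tfrac12\,\mathbb P(\sigma_t>0,\,u_t=u,\,v_t=v\mid\mathcal F_{t-1})
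$$

is feasible in (1).

Let $W_t=\sum_{\tau\le t}g_\tau+\langle p_t,Q(t)\rangle$. At prices $p_t$, an arrival adds $p_t^+(u_t)$ to this quantity, service adds at most $s_{p_t^-}(v_t)$, and dismissal cannot increase it. The remaining change is $\langle p_t-p_{t-1},Q(t-1)\rangle$, whose conditional mean is at most $B\iota_t$. By (7),

$$
\mathbb E[W_t-W_{t-1}]\le\mathbb E[r_t^*-\sigma_t+B\iota_t]+\eta .
$$

Sum over $t$, using $W_0=0$ and $\sum_t g_t\le W_T$. The argument allows the policy to know the law and the entire past of the environment. □

Let $G_n(p)$ be the supremum of $\mathbb E\sum_{t\le n}(\sigma_t-B\iota_t)$ over price processes with $p_0=p$. Let $\mathbf 1$ denote the constant price function.

**Lemma 3.** *The limit $\ell=\ell(B)$ exists, and $G_n(\mathbf 1)\ge n\ell\ge0$. The function $G=\liminf_n(G_n-n\ell)$ is finite and concave, and satisfies*

$$
G(p')-G(p)\le B\|(p'-p)_+\|_\infty, \tag{8}
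$$

$$
2G\Big(\frac{p+p'}2\Big)\ge G(p)+G(p')+\|s_p-s_{p'}\|_\infty-2\ell. \tag{9}
$$

*Proof.* Changing the initial price from $p'$ to $p$ affects only $\iota_1$, and increases it by at most $\|(p'-p)_+\|_\infty$. Thus each $G_n$ satisfies (8). In particular,

$$
G_n(\mathbf 1)-B\le G_n(p)\le G_n(\mathbf 1).
$$

Splitting and concatenating processes now gives

$$
G_n(\mathbf 1)+G_m(\mathbf 1)-B\le G_{n+m}(\mathbf 1)\le G_n(\mathbf 1)+G_m(\mathbf 1).
$$

Apply Fekete's lemma to the subadditive sequence $G_n(\mathbf 1)$ and the superadditive sequence $G_n(\mathbf 1)-B$. The limit exists, and $n\ell\le G_n(\mathbf 1)\le n\ell+B$. Hence $|G|\le B$. Constant processes show that $\ell\ge0$.

Two processes can be mixed by choosing between them as part of the first draw. Start the mixture at the corresponding convex combination of their initial prices. Its first inflation term is at most the same combination of theirs, and all other terms average exactly. So $G_n$ is concave.

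Starting at $(p+p')/2$ and first drawing the pair $(p,p')$ incurs no inflation. Therefore

$$
2G_{n+1}\Big(\frac{p+p'}2\Big)\ge\|s_p-s_{p'}\|_\infty+G_n(p)+G_n(p').
$$

Concavity, (8) and (9) follow by taking lower limits. □

Subtract a constant so that $G(\mathbf 1)=0$. Then $-B\le G\le0$. Define

$$
\Phi(Q)=\inf_p\{\langle p,Q\rangle-G(p)\},
$$

with the infimum over all price functions. This function is concave and nondecreasing, and takes values in $[0,B]$. Our policy maximizes the immediate reward plus $\Phi$ of the resulting queue, subject to the queue bound.

We use the following case of the minimax theorem of Fan (1953). A maximum over a compact convex set commutes with an infimum over a convex set if the objective is continuous and affine in the first variable and convex in the second.

*Enforcing the queue bound costs no potential.* For any queue $Q$, the minimax theorem and linear programming duality give

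$$
\max_{0\le Q'\le Q,\ |Q'|\le B}\Phi(Q')=\inf_p\min_{\theta\ge0}\{B\theta+\langle(p-\theta)_+,Q\rangle-G(p)\}.
$$

By (8), $B\theta-G(p)\ge-G((p-\theta)_+)$, so the right side is at least $\Phi(Q)$. An arrival of class $u$ therefore increases the potential by

$$
a(u)=\Phi(Q+\delta_u)-\Phi(Q)\ge0 .
$$

*Service.* Let $b(v)\ge0$ be the reward plus the change in potential when server $v$ appears. The same two duality steps give

$$
b(v)+\Phi(Q)=\inf_p\min_{\theta\ge0}\big\{\theta+\big\langle p+(r(\cdot,v)-p-\theta)_+,\,Q\big\rangle-G(p)\big\}.
$$

The function $p'=\max\{p,r(\cdot,v)-\theta\}$ is a price function with $s_{p'}(v)\le\theta$ and $G(p')\ge G(p)$. Hence

$$
b(v)+\Phi(Q)\ge\inf_{p'}\{s_{p'}(v)+\langle p',Q\rangle-G(p')\}.
$$

*Combining the increments.* Adding the definition of $a(u)$ yields

$$
a(u)+b(v)+2\Phi(Q)\ge\inf_{p,p'}\{p(u)+s_{p'}(v)+\langle p+p',Q\rangle-G(p)-G(p')\}.
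$$

Since $p(u)+s_p(v)\ge r(u,v)$, we have

$$
p(u)+s_{p'}(v)\ge r(u,v)-\|s_p-s_{p'}\|_\infty .
$$

By (9), the infimum is thus at least $r(u,v)-2\ell+2\Phi(Q)$. So $a(u)+b(v)\ge r(u,v)-2\ell$, and Lemma 1 gives $R(T)\le T\ell+B$.

Finally, Lemmas 2 and 3 give $R^*(T,B)\ge G_T(\mathbf 1)\ge T\ell$. □

## Appendix B. Proof of Theorem 2

*Regret.* Let $\Phi_t$ be the sum of the prices of waiting jobs. An arrival of class $u$ increases it by

$$
a(u)=\Big(\sup_v[r(u,v)-s(v)]-\varepsilon\Big)_+ .
$$

For server $v$, the reward plus the change in potential is $b(v)=s(v)$. These functions are nonnegative and satisfy $a(u)+b(v)\ge r(u,v)-\varepsilon$.

*Queue length.* List the waiting jobs in order of arrival. When the $i$th was admitted, all its predecessors on this list were present. The function $s$ used at that time was therefore at least $s_{i-1}$, and

$$
\sup_v[r(u_i,v)-\pi_i-s_{i-1}(v)]\ge\varepsilon .
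$$

The list is an $\varepsilon$-ladder, so its length and $\Phi_t$ are at most $L(\varepsilon)$. Lemma 1 gives the regret bound.

*Lower bound.* Take a ladder of length $m$. Let $p^{(i)}(u)$ be the smallest $\pi_j$ with $j\le i$ and $u_j=u$, or 1 if there is none. These price functions decrease with $i$, and $s_{p^{(i)}}=s_i$.

In stage $i$, draw the pair $(p^{(i)},p^{(i-1)})$ repeatedly until the coin selects $p^{(i)}$. After stage $m$, return to stage 1. Every step has $\sigma_t\ge\varepsilon/2$, and a cycle has mean length $2m$. Inflation occurs only in the first step of a cycle, where it is at most 1. The renewal-reward theorem gives $\ell(B)\ge\varepsilon/2-B/(2m)$. Take the supremum over $m$. □

## Appendix C. Proof of Theorem 3

*Upper bound.* Let $\varepsilon=1/(k+1)$. The prices in an $\varepsilon$-ladder lie in $(0,1-\varepsilon]$, which splits into $k$ half-open intervals of length $\varepsilon$.

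The functions $s_i$ take finitely many values. Each job of the ladder therefore has a witness $v_i$ with

$$
r(u_i,v_i)-\pi_i\ge s_{i-1}(v_i)+\varepsilon .
$$

In particular, $r(u_i,v_i)=1$. If $j<i$ and $r(u_j,v_i)=1$, then $\pi_j-\pi_i\ge\varepsilon$. So the jobs with prices in any one interval satisfy (5). Thus $L(\varepsilon)\le kD$, and Theorem 2 applies.

*Lower bound.* Take classes satisfying (5) with $m=D$, and an integer $n\ge1$. In phase $i$, give $u_1,\dots,u_{i-1}$ price 0, give $u_i$ price $1-Y/n$, and give all other classes price 1. Then $s_p(v_i)=Y/n$.

The phase starts with $Y=0$. In each step, the coin selects between $Y+1$ and $(Y-1)_+$. The phase ends when $Y=n$. There is no inflation within a phase or between consecutive phases.

The process $Y_t(Y_t+1)-t$ is a martingale, so a phase has mean length $n(n+1)$. The drift of $Y$ is $1/2$ at zero and vanishes elsewhere, so on average $2n$ steps start at zero. Volatility is at least $1/(2n)$ in these steps and at least $1/n$ in the others. Its expected total over a phase is therefore at least $n$.

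Restart after $D$ phases, incurring inflation at most 1. Then

$$
\ell(B)\ge\frac{Dn-B}{Dn(n+1)} .
$$

For $B=kD$, choose $n=2k+1$ to obtain $1/(4k+2)$.

If $D=\infty$, take $n=1$ and arbitrarily many phases to obtain $\ell(B)\ge1/2$. The reverse inequality holds because $\sigma_t\le1/2$. □

## Appendix D. Proof of Theorem 4

The set $\mathcal P$ is compact in the uniform norm and $\Gamma$ is continuous, so (3) has a minimizer. For $|z|\le3$ we have $-1\le F_p(z)\le4$, and hence $0\le\Gamma\le1$. Also, $\Gamma$ is nonincreasing in $p$. For $0<h\le2$, put

$$
\kappa(h)=\int_{\sqrt h/4}^1\rho^{1-d}\,d\rho .
$$

**Lemma 4.** *If $p,p'\in\mathcal P$ and $h=\|p-p'\|_\infty>0$, then*

$$
\frac{\Gamma(p)+\Gamma(p')}2-\Gamma\Big(\frac{p+p'}2\Big)\ge c_d\,\frac{h^2}{\kappa(h)} .
$$

*Proof.* The function $F_p$ is the conjugate of a 1-strongly convex function. Its gradient is therefore 1-Lipschitz and equals the maximizer in its definition. Put $H=F_{p'}-F_p$ and $\bar F=(F_p+F_{p'})/2$.

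By strong concavity, for every $u\in\mathbb B$,

$$
u^\top z-\tfrac12|u|^2-p(u)\le F_p(z)-\tfrac12|u-\nabla F_p(z)|^2 .
$$

Averaging with the same inequality for $p'$ and maximizing over $u$ gives $F_{(p+p')/2}\le\bar F-|\nabla H|^2/8$. Since $|\nabla H|\le2$, the left side of the lemma is at least

$$
\mathbb E\Big[e^{\bar F-4}\big(\cosh(H/2)-e^{-|\nabla H|^2/8}\big)\Big]\ge c_d\int_{|z|\le3}(H^2+|\nabla H|^2)\,dz. \tag{10}
$$

By symmetry, assume $p(u)-p'(u)=h$ at some $u$. Choose a subgradient $q$ of $p$ at $u$ with $|q|\le1$; on the boundary, take a limit of interior subgradients. Let $z_0=u+q$. Then $|z_0|\le2$, and $u$ attains the maximum defining $F_p(z_0)$. Consequently $H(z_0)\ge h$.

Let $m(\rho)$ be the mean of $H$ on the sphere of radius $\rho$ about $z_0$. By Jensen's inequality, the integral in (10) is at least $c_dE$, where

$$
E=\int_0^1\big(m(\rho)^2+m'(\rho)^2\big)\rho^{d-1}\,d\rho .
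$$

Since $\nabla H$ is 2-Lipschitz and linear terms average to zero, $m(\rho)\ge h-\rho^2$. At $\rho_0=\sqrt h/4<1/2$, this gives $m(\rho_0)\ge h/2$.

Some $\rho_1\in[1/2,1]$ has $|m(\rho_1)|\le C_d\sqrt E$. By Cauchy–Schwarz,

$$
|m(\rho_0)-m(\rho_1)|\le\sqrt{E\,\kappa(h)} .
$$

As $\kappa(h)\ge1/2$, we conclude that $h^2\le C_dE\kappa(h)$. □

**Lemma 5.** *The minimizer $p_Q$ is unique. There is $\Delta\le C_de_d(B)$ such that every integral queue $Q$ has the following properties.*

1. *Adding a job $u$, or removing a waiting job $u$, gives $\Psi(Q\pm\delta_u)\ge\Psi(Q)\pm p_Q(u)-\Delta$.*
2. *Let $b(v)=\max\{0,\max_{u:Q(u)>0}[r(u,v)-p_Q(u)]\}$. Then $p_Q(u)+b(v)\ge r(u,v)$ for all $u,v\in\mathbb B$.*
3. *If $|Q|=B+1$, some waiting job has nonpositive price.*

*Proof.* Let $p$ be a minimizer, and let $p'\in\mathcal P$ be at distance $h>0$ from it. Comparing $p$ with the midpoint and applying Lemma 4 gives

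$$
\langle p',Q\rangle+B\Gamma(p')\ge\Psi(Q)+c_dBh^2/\kappa(h).
$$

This proves uniqueness. It also proves part 1 with

$$
\Delta=\sup_{0<h\le2}\big(h-c_dBh^2/\kappa(h)\big)_+ .
$$

The expression in parentheses is positive only if $h<\kappa(h)/(c_dB)$. We have $\kappa(h)\le1$ for $d=1$, $\kappa(h)=\log(4/\sqrt h)$ for $d=2$, and $\kappa(h)\le C_dh^{1-d/2}$ for $d\ge3$. In each case this forces $h\le C_de_d(B)$.

For part 2, the function $\max\{p_Q,\,r(\cdot,v)-b(v)\}$ belongs to $\mathcal P$. It agrees with $p_Q$ on waiting jobs and has no larger value of $\Gamma$. By uniqueness, it equals $p_Q$.

For part 3, suppose all waiting jobs have positive prices. Replacing $p_Q$ by $\max\{p_Q-1,-1\}$ lowers the first term of (3) by $B+1$ and raises the second by at most $B$. This contradicts optimality. □

**Proof of the theorem.** We apply Lemma 1 with $\Phi_t=\Psi(Q(t))$, $a_t=(p_{Q(t-1)})_+$, the function $b_t$ from Lemma 5, and $\varepsilon=0$. Since $\Psi\le B$ and $\Psi(0)\ge0$, we can take $M=B$.

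By parts 1 and 3, an arrival and any ensuing dismissal increase the potential by at least $a_t(u)-2\Delta$.

For a server $v$, define $\hat b$ like $b_t(v)$, with $\hat r$ in place of $r$. Let $e_t=\hat r(u)-r(u,v)$ if job $u$ is served, and $e_t=0$ otherwise. By part 1, the reward plus the change in potential is at least

$$
\hat b-e_t-\Delta .
$$

Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011), applied in dimension $d^2$, give the following. With probability at least $1-1/T$, we have $\|\mathrm{vec}(\Theta)-\hat\theta\|_\Lambda\le\beta$ throughout the horizon. Moreover,

$$
\sum_t\|x_t\|_{\Lambda_t^{-1}}^2\le2d^2\log(1+T),
$$

where the sum is over assignments and $\Lambda_t$ is the matrix before step $t$.

On the confidence event, $\hat b\ge b_t(v)$ and $e_t\le\beta\|x_t\|_{\Lambda_t^{-1}}$. Off that event, $b_t(v)-\hat b+e_t\le2$. Lemma 1 and Cauchy–Schwarz now give

$$
R(T)\le2\Delta T+B+\beta d\sqrt{2T\log(1+T)}+2. \qquad\square
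$$

## Appendix E. Proof of Theorem 5

By Theorem 1, the first term of (6) follows from $\ell(B)\ge c_de_d(B)$. For the second term, we apply Lemma 2 to processes with no inflation.

### E.1. A single job class

Use the walk $Y$ of Appendix C. Give class $0$ price $(1-Y/n)/2$ and all other classes price 1. Then $s_p(0)=Y/(2n)$. The bounds on volatility and restart inflation are half those for $D=1$, so

$$
\ell(B)\ge\frac1{8B+4} .
$$

Next take $n=\lceil\sqrt{2T}\rceil$ and freeze the prices when $Y$ reaches $n$. The martingale $Y_t(Y_t+1)-t$ shows that this happens by time $T$ with probability at most $1/2$. There is no inflation, and each step before freezing has volatility at least $1/(4n)$. Hence $R^*(T,B)\ge T/(8n)\ge c\sqrt T$ for every $B$.

### E.2. Long ladders

For $0<\varepsilon\le1/4$, a maximal $2\sqrt\varepsilon$-separated set $N\subset\mathbb B$ has at least $(4\varepsilon)^{-d/2}$ points. For $j=1,\dots,\lfloor1/(4\varepsilon)\rfloor$ in turn, list all $u\in N$ with prices $\frac12-j\varepsilon+\frac14|u|^2$. Such a job offers server $v$ the surplus

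$$
j\varepsilon+\tfrac14|v|^2-\tfrac14|u-v|^2 .
$$

At $v=u$, this exceeds zero and every earlier offer by at least $\varepsilon$. Thus

$$
L(\varepsilon)\ge\tfrac12(4\varepsilon)^{-1-d/2}.
$$

Taking $4\varepsilon=(16B)^{-2/d}$ in Theorem 2 gives $\ell(B)\ge\varepsilon/4\ge c_dB^{-2/d}$.

Taking $4\varepsilon=(2T)^{-2/(d+2)}$ gives a ladder of length at least $T$. The process of Appendix B then has no inflation during its first $T$ steps. So $R^*(T,B)\ge\varepsilon T/2\ge c_dT^{d/(d+2)}$ for every $B$.

### E.3. The logarithm in dimension two

It remains to prove $\ell(B)\ge c(\log B)/B$ for $d=2$. By Section E.1, we may assume that $B$ is large. We move prices on $K$ spatial scales simultaneously. The scales reinforce each other in the volatility, but largely cancel in the inflation.

**Price functions.** Fix a smooth function $\chi$ with compact support in $(0,1)^2$ such that

$$
|\chi|\le1,\qquad \int\chi=0,\qquad \int|\chi|\ge\tfrac12 .
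$$

Constants in this section depend only on $\chi$. For $0\le k<K$, partition $S=[0,1/4)^2$ into $4^k$ equal squares, called cells of level $k$. Let $\chi_A$ be $\chi$ with its argument translated and rescaled to cell $A$. For coefficients $x_A\in[-1,1]$, set

$$
f_k=\sum_{A\text{ of level }k}x_A\chi_A,\qquad
H_x=\frac\alpha{\sqrt K}\sum_{k<K}4^{-k}f_k,\qquad
p_x(u)=\frac14+\frac{|u|^2}4+H_x(u).
$$

We have $\|\nabla^jf_k\|_\infty\le C2^{jk}$ for $0\le j\le3$. The constant $\alpha>0$ will be small enough that $|H_x|,|\nabla H_x|\le1/4$. In particular, $p_x$ is a price function.

**Cancellation between scales.** Define

$$
M_x(u)=\max_{j<K}\Big|\sum_{k\le j}f_k(u)\Big|+\max_{j<K}\Big\|\sum_{k\le j}4^{-k}\nabla^2f_k(u)\Big\| .
$$

We claim that, for every $x$ and for $U$ uniform on $S$,

$$
\mathbb E\,M_x(U)\le C\sqrt K. \tag{11}
$$

Let $h_k$ be $f_k$ or a fixed entry of $4^{-k}\nabla^2f_k$. It has mean zero on each cell of level $k$ and Lipschitz constant at most $C2^k$. With $E_i$ denoting averaging over the dyadic squares of level $i$,

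$$
h_k=\sum_{i\ge0}(E_{k+i+1}-E_{k+i})h_k .
$$

For fixed $i$, these terms form a martingale difference sequence in $k$, bounded by $C2^{-i}$. Doob's inequality and summation over $i$ prove (11).

Call $U$ *good for $x$* if $M_x(U)\le C_1\sqrt K$, with $C_1$ chosen so that this has probability at least $7/8$.

**Supporting planes.** We also have, for all $u\in\mathbb B$,

$$
|H_x(u)-H_x(U)-\nabla H_x(U)^\top(u-U)|\le\frac\alpha{\sqrt K}\,(M_x(U)+C)\,|u-U|^2. \tag{12}
$$

To see this, write $\rho=|u-U|$ and omit the factor $\alpha/\sqrt K$. Levels with $2^{-k}<\rho$ contribute at most

$$
C\sum_{2^{-k}<\rho}(4^{-k}+2^{-k}\rho)\le C\rho^2 .
$$

Expand the remaining levels to second order at $U$. Their quadratic terms contribute at most $M_x(U)\rho^2$, and their remainders at most $C\sum_{2^{-k}\ge\rho}2^k\rho^3\le C\rho^2$. This proves (12).

**Stopping the restoring drift.** Call a cell $A$ of level $k$ *live* if, for every $j\le k$,

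$$
\Big|\sum_{i<j}f_i\Big|\le C_2\sqrt K
$$

throughout the cell of level $j$ containing $A$. This sum varies by at most $C$ on a cell of level $j$. We can therefore choose $C_2$ so that all cells containing a good point are live.

The live cells containing any point form an initial segment of the levels. Hence

$$
\Big\|\sum_{A\text{ live}}x_A\chi_A\Big\|_\infty\le C_2\sqrt K+1. \tag{13}
$$

**The process.** Fix $\gamma>0$ with $\gamma4^K\le1/8$, and start from $x=0$. In each step, determine the live cells from $x$ and draw $U$ uniformly on $S$. Call a cell *moving* if it is live, contains $U$, and has $|x_A|\le1/2$. For a cell of level $k$, put

$$
x_A^\pm=x_A-32\gamma^24^kx_A\,\mathbf 1\{A\text{ live}\}\ \pm\ \gamma4^k\operatorname{sgn}(\chi_A(U))\,\mathbf 1\{A\text{ moving}\}.
$$

A fair coin selects $x^+$ or $x^-$. All coefficients remain in $[-1,1]$, and only finitely many pairs can occur in a step. This defines a price process.

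By (13), its inflation satisfies

$$
\iota_t\le\frac{32\alpha\gamma^2}{\sqrt K}(C_2\sqrt K+1)\le C_3\gamma^2. \tag{14}
$$

**Volatility.** Suppose $U$ is good for $x$. The coefficients of cells containing $U$ change by at most 1 in total, so $M_{x^+}(U)\le C_1\sqrt K+C$. For a sufficiently small constant $\alpha$, (12) shows that the tangent plane of $p_{x^+}$ at $U$ lies below $p_{x^+}$ on $\mathbb B$.

The vector $v=2\nabla p_{x^+}(U)$ lies in $\mathbb B$. Thus $U$ maximizes $r(\cdot,v)-p_{x^+}$, and the maximum is at least $r(0,v)-p_{x^+}(0)=1/4$. It follows that

$$
s_{p_{x^+}}(v)=r(U,v)-p_{x^+}(U),\qquad s_{p_{x^-}}(v)\ge r(U,v)-p_{x^-}(U).
$$

Therefore, when $U$ is good,

$$
\sigma_t\ge\frac{\alpha\gamma}{\sqrt K}\sum_{A\text{ moving}}|\chi_A(U)|. \tag{15}
$$

A cell of level $k$ contains $U$ with probability $4^{-k}$. The conditional mean increase of $x_A^2$ is thus at most

$$
\gamma^24^k\big(1-32x_A^2\,\mathbf 1\{A\text{ live}\}\big).
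$$

Since $x_A$ starts at zero, the time average of $\mathbb E[x_A^2\mathbf 1\{A\text{ live}\}]$ is at most $1/32$. The time-averaged probability that $A$ is live and $|x_A|>1/2$ is therefore at most $1/8$.

At each level, $|\chi_A(U)|$ for the cell containing $U$ has mean at least $1/2$. Excluding points that are not good loses at most $1/8$. Excluding live cells with large coefficients loses at most another $1/8$ on average. By (15), the time average of $\mathbb E\sigma_t$ is at least $\alpha\gamma\sqrt K/4$. With (14), this gives

$$
\ell(B)\ge\frac{\alpha\gamma\sqrt K}4-C_3B\gamma^2 .
$$

Choose $K=\lceil\frac14\log_2B\rceil$ and $\gamma=\alpha\sqrt K/(8C_3B)$. Then $\gamma4^K\le1/8$ for large $B$, and

$$
\ell(B)\ge\frac{\alpha^2K}{64C_3B}\ge c\,\frac{\log B}B. \qquad\square
$$

## Appendix F. Proof of Theorem 6

For the upper bound, run $w$ copies of the policy of Theorem 1, each with queue bound $B/w$. In each frame, assign the $w$ events to the copies by an independent, uniformly random cyclic shift.

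Each copy sees one event per frame. Given the history before the frame, its rates are the expected frame totals divided by $w$. Since (1) is homogeneous, the oracle values of the copies sum to that of the frame. Their regrets sum to at most $w\,(N\ell(B/w)+B/w)$.

For the lower bound, repeat each event of the environment in Lemma 2 exactly $w$ times, keeping prices fixed within the frame. The oracle value and the bounds on the gains from arrivals and service are multiplied by $w$. The queue is revalued only once per frame, with expected gain at most $B\iota_t$. The proof of Lemma 2 therefore gives regret at least

$$
w\,\mathbb E\sum_{t\le N}\Big(\sigma_t-\frac Bw\,\iota_t\Big)-\eta Nw .
$$

Take the supremum over price processes, apply Lemma 3 with $B/w$ in place of $B$, and let $\eta\to0$. □
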